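**A TWO-SIDED VARIATIONAL BOUND ON THE TAILS OF QUADRATIC FORMS IN INDEPENDENT SUBGAUSSIAN VARIABLES**

Claude

*Autonomous unpublished manuscript*

Say that a random vector $Y$, or its law, has *proxy* $p$ if $Ee^{\langle h,Y-EY\rangle}\le e^{p|h|^2/2}$ for all $h$. Consider independent centered random variables $X_i$, $i\in\mathbb Z$, each with proxy $K^2>0$. Denote their laws by $\mu_i$ and their variances by $\sigma_i^2$. Let $A=(a_{ij})$ be a real symmetric array with $0<\Lambda^2=\sum a_{ij}^2<\infty$, let $\|A\|$ be its operator norm on $l_2$, and put

$$S=\lim_{N\to\infty}S_N,\qquad S_N=\sum_{|i|,|j|\le N}a_{ij}(X_iX_j-EX_iX_j).\tag{1}$$

For a set $J$ of indices and for $x\ge1$ write

$$\Lambda(J)^2=\sum_{i\in J}\sum_{j\ne i}a_{ij}^2,\qquad \Lambda_x=\sup_{|J|\le x}\Lambda(J).$$

We describe the tail of $S$ in terms of two ways of making $S$ large. The first changes the laws of the variables and keeps them independent. Let $D$ denote relative entropy. For $L\ge1$ let $\mathcal P_L$ consist of the product measures $\pi=\bigotimes\pi_i$ such that each $\pi_i$ has proxy $LK^2$, each $D(\pi_i\|\mu_i)$ is finite, and $\pi_i=\mu_i$ for all but finitely many $i$. If $\pi_i$ has mean $m_i$ and variance $v_i$, set

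$$H(\pi)=\sum_iD(\pi_i\|\mu_i),\qquad F(\pi)=\sum_{i,j}a_{ij}m_im_j+\sum_ia_{ii}(v_i-\sigma_i^2).$$

Thus $F(\pi)$ is the mean of $S$ under $\pi$.

The second way introduces weak correlations. Let $\hat A$ have zero diagonal and off-diagonal entries $\sigma_i\sigma_ja_{ij}$, and let $\lambda_k$ be its eigenvalues, listed along an orthonormal eigenbasis. Put $g(s)=\frac12(s-1-\log s)$ and define

$$\Psi_L(x)=\sup\Big\{F(\pi)+\sum_k\lambda_k(s_k-1):\ \pi\in\mathcal P_L,\ 0<s_k\le L,\ H(\pi)+\sum_kg(s_k)\le x\Big\}.\tag{2}$$

The series being maximized converges absolutely, because $2g(s)\ge(\sqrt s-1)^2$ and hence

$$(s-1)^2\le8\max(1,s)\,g(s).\tag{3}$$

Let $\Phi_L(x)$ be the supremum in (2) with every $s_k$ equal to 1. Our result is the following.

**THEOREM.** *The limit (1) exists almost surely and in quadratic mean, and the following hold.*

(a) *Let $0<\varepsilon\le\frac12$ and $L=(10/\varepsilon)^4$. There is a constant $C\ge1$, depending only on $\varepsilon$, such that for all $x\ge C$*

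$$P\{S>\Psi_L((1+\varepsilon)x)+u\}\ \le\ e^{-x}\ \le\ P\{S\ge\Psi_L((1-\varepsilon)x)-u\},\tag{4}$$

*where $u=K^2\sqrt x\,\{\varepsilon\Lambda+C(\|A\|+\Lambda_x)\}$.*

(b) *For all $0<\delta<1$ and $x>0$,*

$$P\big\{S>\Phi_{1/\delta}\big(x/(1-\delta)\big)+2K^2\Lambda\sqrt{x/\delta}\big\}\le e^{-x}.$$

*Moreover $\Phi_L(y)\le K^2(2\|A\|y+6\Lambda\sqrt y)$ for all $L\ge1$ and $y\ge0$.*

The inequality of Hanson and Wright [9], as extended by Wright [16] and by Rudelson and Vershynin [14], says that $S$ exceeds a certain constant multiple of

$$K^2(\Lambda\sqrt x+\|A\|x)\tag{5}$$

with probability at most $e^{-x}$. This is contained in (b). Part (a) is the main assertion. It replaces (5) by a quantity which bounds the quantile from both sides with coefficient one. Suppose that the laws, the array and $x$ vary so that

$$x\to\infty,\qquad\Lambda_x=o(\Lambda+\|A\|\sqrt x).\tag{6}$$

If $\varepsilon\to0$ slowly enough, then (4) locates the quantile up to a factor $1+o(1)$ in $x$ and an error of smaller order than (5). Any one of the following implies the second condition in (6):

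- $x\|A\|^2/\Lambda^2\to\infty$;
- the longest row of $A$ has Euclidean length $o(\|A\|)$;
- $A$ has $n$ nonzero rows, of comparable lengths, and $x=o(n)$.

Optimal constants in (5) were found by Hsu, Kakade and Zhang [10] for positive forms, and recently by Skórski [15] for all forms when $\sigma_i=K$. These are worst-case constants, attained by normal variables. The two-sided estimates of Latała [12] and Meller [13] adapt to the laws, but they assume regular tails and lose constant factors. Exact rates for normal variables are classical (see [3]) and correspond to the $s_k$ in (2).

Optimization over product measures is the mean-field method of Chatterjee and Dembo [6], studied for quadratic forms in [2], [11], [8] and [1]. For $n$ Bernoulli variables, Augeri [1] justifies it with an error of order $\Lambda\sqrt n$. In (4) the variables may be unbounded, the dimension does not appear, and the contribution of order $\Lambda\sqrt x$ is part of the formula. Thus, under (6), we also cover the range where the two terms of (5) are comparable.

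Both parts of (2) are needed for the lag-window forms that arise in spectral estimation. Let the $X_i$ be identically distributed with variance $\sigma^2>0$ and least proxy $K^2$. Let $w\ge0$ be even, continuous and compactly supported, with integral 1. Take $a_{ij}=\ell^{-1}w((i-j)/\ell)$ for $1\le i\ne j\le n$, and $a_{ij}=0$ otherwise. Let $\ell\to\infty$, $\ell^2/n\to0$ and $x=\beta n/\ell$, with $\beta>0$ fixed. We check at the end of the paper that $P\{S>M(x)+o(x)\}\le e^{-x}\le P\{S\ge M(x)-o(x)\}$, where

$$M(x)=\sup\Big\{2K^2y+\sum_k\lambda_k(s_k-1):\ y\ge0,\ s_k>0,\ y+\sum_kg(s_k)\le x\Big\}.\tag{7}$$

If $K>\sigma$ and $\beta$ is large, both the normal answer ($y=0$) and the mean-field answer ($s_k\equiv1$) fall short by a fixed multiple of $x$.

We do not determine the leading constant when $u$ is comparable to the quantile. Three examples with $K=1$ and $n$ large show that the restrictions in (2) and the term $\Lambda_x$ cannot be deleted.

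(i) For random signs let $S=X_1X_2+\dots+X_{2n-1}X_{2n}$ and $x=4n$. Point masses at 1, together with $s_k=2$ at the positive eigenvalues, give $\Psi_L(x/2)\ge3n/2$, while $S\le n$. So $\Lambda_x$ is needed when $\varepsilon<\frac13$.

(ii) For random signs let $a_{ij}=1/n$, $1\le i\ne j\le n$, and $x=4n$. Then $S<n$ and $u=O(\sqrt n)$. Without the bound on $s_k$, taking $s_k=4n$ at the top eigenvalue would give a value near $4n$ at cost less than $x/2$.

(iii) Let $S=X_0^2-EX_0^2$, where $X_0$ is symmetric, $X_0^2=n$ with probability $e^{-n}$, and $X_0=0$ otherwise. For $x=n/2$ we have $P\{S>0\}<e^{-x}$ and $u=O(\sqrt n)$. Without the bound on the proxy, placing total mass $\frac14$ symmetrically on $\pm\sqrt n$ and the rest on 0 would give a value near $n/4$ at cost less than $x/2$.

The idea of spending a little entropy to obtain a measure with small covariance comes from [11] and [8]. Subgaussian bounds for exponential tilts, related to the first step of Lemma 2, appear in [4]. A division into a localized, law-dependent part and a delocalized normal part occurs for Wigner matrices in [7].

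PROOF OF THEOREM. By scaling we take $K=1$. We write $\langle\cdot,\cdot\rangle$ also for the Hilbert–Schmidt inner product, and $\|\cdot\|_2$ for its norm. A vector with proxy $p$ has covariance at most $pI$. A centered variable with proxy $p$ has $2k$th moment at most $2(2p)^kk!$. If the $U_i$ are independent and centered and $\Theta$ is symmetric, expansion gives

$$\operatorname{Var}\langle\Theta U,U\rangle\le2\|\Theta\|_2^2\max_iEU_i^4.\tag{8}$$

Hence $S_N$ is an $L^2$-bounded martingale, which proves the convergence assertions.

We establish the bounds for $S_N$ by means of five lemmas and let $N\to\infty$ afterwards. While $N$ is fixed, we number the coordinates $1,\dots,n$, regard $S_N$ as a function on $\mathbb R^n$, and use $A$ and $\hat A$ for the finite sections. Their norms are at most those of the full arrays. Let $A_0$ be $A$ with its diagonal set to zero, and let $\mu=\bigotimes_{i\le n}\mu_i$. Product measures on $\mathbb R^n$ are extended by the $\mu_i$ in the other coordinates. Splitting $J$ into sets of size at most $x$ shows that

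$$\Lambda(J)^2\le3q\Lambda_x^2\qquad\text{if }|J|\le qx\text{ and }q,x\ge1.\tag{9}$$

For a positive definite matrix $R$ put $G(R)=\operatorname{tr}g(R)=\frac12\{\operatorname{tr}(R-I)-\log\det R\}$.

We use the following standard properties of relative entropy. It does not increase when the same Markov kernel is applied to both measures, and

$$\int f\,d\rho\le D(\rho\|\rho')+\log\int e^f\,d\rho'.\tag{10}$$

If $Y$ has law $\nu$ and is adapted to a filtration $(\mathcal F_i)$, and $\rho_i$ is the conditional law of $Y_i$ given $\mathcal F_{i-1}$, then

$$D(\nu\|\mu)\le\sum_iED(\rho_i\|\mu_i),\tag{11}$$

with equality for the natural filtration. This holds for any product measure in place of $\mu$. Finally, $D(\nu\|\mu)=D(\nu\|\pi)+H(\pi)$ when $\pi$ is the product of the marginals of $\nu$.

LEMMA 1. *If $d=D(\rho\|\mu_i)<\infty$, then the mean $m$ and variance $v$ of $\rho$ satisfy*

$$m^2\le2d,\qquad-6\sqrt d\le v-\sigma_i^2\le2d-m^2+6\sqrt d.$$

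*In particular $|v-\sigma_i^2|\le8\sqrt d$ when $d\le1$.*

PROOF. By the moment bounds, $\log Ee^{s(X_i^2-\sigma_i^2)}$ is at most $8s^2/(1-2s)$ for $0\le s<\frac12$, and at most $8s^2$ for $s\le0$. Applying (10) and optimizing over $s$ gives

$$-\sqrt{32d}\le v+m^2-\sigma_i^2\le2d+\sqrt{32d}.$$

Also, (10) with $f(y)=my$ gives $m^2\le2d$. Thus $\sigma_i^2-v\le\min(1,\sqrt{32d}+2d)$. This is at most $6\sqrt d$, as one sees by treating $d\ge\frac1{36}$ and $d<\frac1{36}$ separately.

LEMMA 2. *Let $\mu(\Omega)\ge e^{-x}$ and $0<\delta<1$. There is a probability measure $\nu$ on $\Omega$, with proxy $1/\delta$ and covariance matrix $\Gamma$, such that*

$$D(\nu\|\mu)\le\frac x{1-\delta},\qquad\sum_{i\ne j}\Gamma_{ij}^2\le\frac{4x}\delta.$$

PROOF. The function $\psi(h)=\log\int_\Omega e^{\langle h,y\rangle}d\mu(y)$ is smooth and at most $|h|^2/2$. So $\psi(h)-|h|^2/(2\delta)$ attains its maximum at some $h$. Let $d\nu=1_\Omega e^{\langle h,y\rangle-\psi(h)}d\mu$. Its mean is $m=\nabla\psi(h)=h/\delta$. Maximality gives

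$$\psi(h+z)-\psi(h)\le\langle m,z\rangle+|z|^2/(2\delta)$$

for all $z$, so $\nu$ has proxy $1/\delta$. It also gives $\psi(h)\ge|h|^2/(2\delta)-x$, whence

$$D(\nu\|\mu)=\langle h,m\rangle-\psi(h)\le x+\delta|m|^2/2.\tag{12}$$

Since $|m|^2\le2D(\nu\|\mu)$ by (10), the first bound follows.

Let $Y$ have law $\nu$, and put $M_i=E(Y_i\mid Y_j,\ j<i)$. By Lemma 1, the equality in (11), and (12),

$$\sum_i\operatorname{Var}M_i\le2D(\nu\|\mu)-|m|^2\le2x.$$

With $c_i^2=\sum_{j<i}\Gamma_{ij}^2$ we have

$$c_i^2=\operatorname{Cov}\Big(M_i,\sum_{j<i}\Gamma_{ij}Y_j\Big)\le(\operatorname{Var}M_i)^{1/2}\delta^{-1/2}c_i.$$

Thus $c_i^2\le\delta^{-1}\operatorname{Var}M_i$, and summation gives the second bound.

LEMMA 3. *Given $p,\kappa>0$ and $0<\delta<1$, the following holds in every dimension for all sufficiently small $\gamma>0$. Let $\xi$ be centered with proxy $p$, and let its covariance matrix satisfy $\Gamma\succeq\kappa I$ and $\sum_{j\ne i}\Gamma_{ij}^2\le\gamma^2$ for all $i$. Let $R$ be its correlation matrix. Then the relative entropy of the law of $\xi$ with respect to the product of its marginals is at least $(1-\delta)G(R)$.*

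PROOF. Here $C$ denotes constants depending only on $p$ and $\kappa$. Let $Z_i=\sum_{j<i}b_j\xi_j$ be the best linear predictor of $\xi_i$, and write $EZ_i^2=r_i^2\Gamma_{ii}$ with $r_i\ge0$. Then $G(R)=-\frac12\sum\log(1-r_i^2)$. We have

$$\kappa|b|^2\le EZ_i^2=E\xi_iZ_i\le\gamma|b|.$$

Hence $r_i\le\gamma/\kappa$, and $E|Z_i|^3\le C|b|^3\le Cr_i^3$ because $Z_i$ has proxy $p|b|^2$.

Taylor's formula for $|z|\le1$, and the proxy bound for $|z|>1$, give $\log Ee^{z\xi_i}\le\Gamma_{ii}z^2/2+C|z|^3$. Apply (10) to the conditional law of $\xi_i$ given its predecessors, with its marginal law as $\rho'$ and $f(y)=yZ_i/\Gamma_{ii}$. On taking expectations, the $i$th term of the chain rule is seen to be at least

$$r_i^2-\tfrac12r_i^2-Cr_i^3.$$

For small $\gamma$ this is at least $-\frac12(1-\delta)\log(1-r_i^2)$. Now sum over $i$.

For fixed $L$, call $(\pi,R)$ an *$(N,x)$-pair* if $\pi\in\mathcal P_L$ alters only the coordinates occurring in $S_N$, $R$ is a positive definite matrix on those coordinates, $\|R\|\le L$, and $H(\pi)+G(R)\le x$. Its *value* is $F(\pi)+\langle\hat A,R\rangle$.

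LEMMA 4. *Given $L\ge1$ and $0<\eta<\frac12$, there is $C=C(L,\eta)$ with the following property. For every $(N,x)$-pair with $x\ge1$ there is a random vector $Y$, with law $\nu$, such that $D(\nu\|\mu)\le\{H(\pi)+G(R)\}/(1-\eta)$ and*

$$E\big|S_N(Y)-F(\pi)-\langle\hat A,R\rangle\big|\le\eta\Lambda\sqrt x+C(\|A\|+\Lambda_x)\sqrt x+C\Lambda.$$

PROOF. We use parameters $0<\kappa\le\eta$ and $0<\gamma\le\kappa^2/8$, to be chosen at the end in this order. Constants denoted $C_1$ depend only on $L$. Those denoted $C_2$ depend only on $L$ and $\kappa$.

*Step 1: a triangular factor.* Write $R=TT^{\mathsf T}$, with $T$ lower triangular and $T_{ii}>0$, and put $\Delta=T-I$. Then

$$\|\Delta\|_2^2\le\sum_{i>j}T_{ij}^2+2\sum_ig(T_{ii}^2)=2G(R),\qquad\|\Delta\|\le2\sqrt L.$$

Let $J$ be the set of $i$ for which either the $i$th row of $\Delta$ is longer than $\gamma$ or $D(\pi_i\|\mu_i)>\gamma^2$. Then $|J|\le2x/\gamma^2$. Obtain $B$ from $\Delta$ by setting the rows in $J$ and the diagonal to zero. It is strictly lower triangular, its rows have length at most $\gamma$, and

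$$\|B\|\le3\sqrt L,\qquad\|B\|_2^2\le2G(R)\le2x.$$

*Step 2: bounded substitutes.* Take independent $Y_i^0$ with laws $\pi_i$, and independent random signs $\theta_i$. Put $\xi_i^0=Y_i^0-m_i$. For $i\in J$ let $V_i=\theta_i$. For $i\notin J$ let $V_i$ be the variable

$$\xi_i^01\{|\xi_i^0|\le4L/\kappa\}+\kappa\theta_i,$$

centered and scaled to have variance 1. In both cases $|V_i|\le b:=1+8L/\kappa^2$.

Let $\alpha_i=E\xi_i^0V_i\ge0$, so that $\alpha_i=0$ on $J$. For $i\notin J$, the centered variable before scaling is within $2\kappa$ of $\xi_i^0$ in $L^2$, because $E(\xi_i^0)^4\le16L^2$. The same is therefore true of the projection $\alpha_iV_i$. Lemma 1 gives $|\sqrt{v_i}-\sigma_i|\le\sqrt{8\gamma}\le\kappa$. Hence

$$E(\xi_i^0-\alpha_iV_i)^2\le4\kappa^2,\qquad|\alpha_i-\sigma_i|\le3\kappa,\qquad\alpha_i\le2\qquad(i\notin J).\tag{13}$$

Set $\alpha=\operatorname{diag}(\alpha_i)$, $A'=\alpha A_0\alpha$ and $\Theta=B^{\mathsf T}A'+A'B+B^{\mathsf T}A'B$. By (13) and (3),

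$$\|A'-\hat A\|_2\le9\kappa\Lambda+\sqrt2\,\Lambda(J),\qquad\|R-I\|_2\le\sqrt{8Lx}.$$

The diagonal of $A'$ and its rows in $J$ vanish, so

$$\langle A',R\rangle-\operatorname{tr}\Theta=\langle A'(2I+\Delta+B),\Delta-B\rangle=\sum_{i\notin J}\Delta_{ii}\,(A'(\Delta+B))_{ii}.$$

The last sum has modulus at most $\gamma\|A'\|_2\|\Delta+B\|_2$. Since $A'-\hat A$ has zero diagonal and $\gamma\le\kappa$, we conclude that

$$|\langle\hat A,R\rangle-\operatorname{tr}\Theta|\le C_1\{\kappa\Lambda+\Lambda(J)\}\sqrt x.\tag{14}$$

*Step 3: the drift.* Let $c=\kappa^2/(4bL)$ and $\chi(z)=\max(-c,\min(z,c))$. Put

$$Z=BV,\qquad W_i=\chi(Z_i)-E\chi(Z_i).$$

Then $W_i$ depends only on the $V_j$ with $j<i$, and $|W_i|\le2c$. Moreover

$$E|W|^2\le2G(R),\qquad E|W-Z|^2\le c^{-2}\sum_iEZ_i^4\le C_2\gamma^2x,\qquad\|\operatorname{Cov}W\|\le C_2.\tag{15}$$

The first bound follows from $EW_i^2\le EZ_i^2$, and the second uses $EZ_i^4\le3b^2(EZ_i^2)^2$. For the third, note that $\chi(z)=(z+c)_+-(z-c)_+-c$. Separating the positive and negative coordinates of a unit vector $h$, we can write $\langle h,W\rangle$ as a difference of two convex, $\|B\|$-Lipschitz functions of $V$. A convex 1-Lipschitz function of independent variables in $[-b,b]$ has variance at most $4b^2$ (the convex Poincaré inequality, [5, Theorem 3.17]). This proves (15).

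*Step 4: the vector $Y$.* Let $\varphi_i(y)=E(V_i\mid Y_i^0=y)$. Then $\int\varphi_i\,d\pi_i=0$, $\int\varphi_i^2\,d\pi_i\le1$ and $|W_i\varphi_i|\le2cb\le\eta$. Construct $Y_1,Y_2,\dots$ in order, using fresh randomness. With probability $\min(1,1+W_i\varphi_i(Y_i^0))$ put $Y_i=Y_i^0$. Otherwise draw $Y_i$ from the law proportional to $(W_i\varphi_i)_+\pi_i$.

Let $\mathcal F_i=\sigma(Y_j^0,V_j,Y_j:j\le i)$. Given $\mathcal F_{i-1}$, the law of $Y_i$ is $\rho_i=(1+W_i\varphi_i)\pi_i$, and

$$E\{(Y_i-Y_i^0)^2\mid\mathcal F_{i-1}\}\le2\int(y-m_i)^2|W_i\varphi_i|\,d\pi_i\le4cbL=\kappa^2.\tag{16}$$

Because $EW_i=0$, the unconditional law of $Y_i$ is $\pi_i$. Consequently $ED(\rho_i\|\mu_i)=D(\pi_i\|\mu_i)+ED(\rho_i\|\pi_i)$. For $|z|\le\eta$ we have $(1+z)\log(1+z)\le z+z^2/(2-2\eta)$. So (11) and (15) give

$$D(\nu\|\mu)\le H(\pi)+\frac{E|W|^2}{2(1-\eta)}\le H(\pi)+\frac{G(R)}{1-\eta}.$$

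*Step 5: the value of the form.* Write

$$\xi=Y-m=\alpha W+\zeta,\qquad\zeta=\alpha V+r.$$

Both $(\zeta_i)$ and $(r_i)$ are martingale differences, and $E(\zeta_i^2\mid\mathcal F_{i-1})\le2L$. By (13) and (16), $Er_i^2\le9\kappa^2$ off $J$, while $Er_i^2\le L$ on $J$. Expansion yields

$$\begin{aligned}S_N(Y)-F(\pi)={}&2\langle Am,\xi\rangle+\sum_ia_{ii}(\xi_i^2-v_i)+\langle A_0\zeta,\zeta\rangle\\&+2\langle\alpha W,A_0r\rangle+\langle W-Z,A'(2V+W+Z)\rangle+\langle\Theta V,V\rangle.\end{aligned}$$

We estimate the six terms in $L^1$.

1. Since $\|\operatorname{Cov}\xi\|\le C_2$ and $|m|^2\le2x$, the first is at most $C_2\|A\|\sqrt x$.
2. We have $E(\xi_i^2\mid\mathcal F_{i-1})=v_i+\beta_iW_i$, with constants $|\beta_i|\le bL$. So the second term is $\sum a_{ii}\beta_iW_i$ plus a martingale of variance at most $16L^2\Lambda^2$. By (15) it is at most $C_2\Lambda$.
3. The third is the martingale $2\sum_i\zeta_i\sum_{j<i}a_{ij}\zeta_j$, and is at most $C_1\Lambda$.
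4. Orthogonality gives $E|A_0r|^2\le9\kappa^2\Lambda^2+L\Lambda(J)^2$. By Cauchy–Schwarz the fourth term is at most $C_1\{\kappa\Lambda+\Lambda(J)\}\sqrt x$.
5. The vector $2V+W+Z$ is centered with covariance at most $C_2I$, so $E|A'(2V+W+Z)|^2\le C_2\Lambda^2$. By (15) the fifth term is at most $C_2\gamma\Lambda\sqrt x$.
6. The sixth has mean $\operatorname{tr}\Theta$. By (8) its standard deviation is at most $C_2\Lambda$.

Together with (14), these bound the expectation in the lemma by

$$(C_1\kappa+C_2\gamma)\Lambda\sqrt x+C_2\{\|A\|+\Lambda(J)\}\sqrt x+C_2\Lambda.$$

Choose $\kappa$ and then $\gamma$ so that $C_1\kappa+C_2\gamma\le\eta$, and apply (9).

LEMMA 5. *Every $(N,x)$-pair has value at most $\Psi_L(x)$. If $t<\Psi_L(x)$, then for all large $N$ some $(N,x)$-pair has value greater than $t$.*

PROOF. Let $(e_k)$ be the eigenbasis of the full array $\hat A$. Given $R$, extend it by the identity and put $s_k=\langle Re_k,e_k\rangle\in(0,L]$. Then $\sum\lambda_k(s_k-1)=\langle\hat A,R-I\rangle$, and Jensen's inequality gives $\sum g(s_k)\le\sum\langle g(R)e_k,e_k\rangle=G(R)$. As $\hat A$ has zero diagonal, the first assertion follows.

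Conversely, let $\pi$ and $(s_k)$ be admissible in (2), and let $R_N$ be the $N$th section of $R_\infty=\sum s_ke_ke_k^{\mathsf T}$. It is positive definite with norm at most $L$. Jensen's inequality, applied to the eigenvectors of $R_N$, gives $G(R_N)\le\operatorname{tr}g(R_\infty)=\sum g(s_k)$. Since $R_\infty-I$ is Hilbert–Schmidt, $\langle\hat A,R_N\rangle\to\sum\lambda_k(s_k-1)$.

With the lemmas in hand, we turn to the upper bounds. Suppose that $P\{S_N\ge t\}\ge e^{-x}$. Apply Lemma 2 to $\Omega=\{S_N\ge t\}$, and let $\pi$ be the product of the marginals of $\nu$. Then $\pi\in\mathcal P_{1/\delta}$ and

$$H(\pi)+D(\nu\|\pi)\le\frac x{1-\delta},\qquad t\le\int S_N\,d\nu=F(\pi)+\sum_{i\ne j}a_{ij}\Gamma_{ij}.\tag{17}$$

Cauchy–Schwarz gives

$$t\le\Phi_{1/\delta}\big(x/(1-\delta)\big)+2\Lambda\sqrt{x/\delta}.\tag{18}$$

For (a), let $x\ge1$, $\delta=\varepsilon/4$ and $\kappa=\delta\varepsilon^2/256$. Choose $\gamma\le\kappa/8$ small enough for Lemma 3 with $p=2/\delta$. Let $J$ now be the set of $i$ with $\sum_{j\ne i}\Gamma_{ij}^2>\gamma^2$ or $D(\pi_i\|\mu_i)>\gamma^2$. Then $|J|\le6x/(\delta\gamma^2)$. By (9), the terms of the sum in (17) having an index in $J$ contribute at most

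$$\sqrt2\,\Lambda(J)\cdot2\sqrt{x/\delta}\le C\Lambda_x\sqrt x.\tag{19}$$

Let $Y$ have law $\nu$. For $i\notin J$ add to $Y_i-m_i$ an independent $N(0,\kappa)$ variable. The resulting vector satisfies the hypotheses of Lemma 3. Let $R$ be its correlation matrix, and let $\Sigma$ be the diagonal matrix of its variances $v_i'=v_i+\kappa$. Then $\|R\|\le2/(\delta\kappa)\le L$. Deleting coordinates and adding noise cannot increase relative entropy, so $(1-\delta)G(R)\le D(\nu\|\pi)$. Hence

$$H(\pi)+G(R)\le x/(1-\delta)^2\le(1+\varepsilon)x.\tag{20}$$

We next compare $\Gamma_{ij}$ with $\sigma_i\sigma_jR_{ij}$. Both $\Sigma$ and $\Sigma^{1/2}R\Sigma^{1/2}$ have norm at most $2/\delta$. So a unit eigenvector $e$ of $R$ with eigenvalue $s$ satisfies $\max(1,s)|\Sigma^{1/2}e|^2\le2/\delta$. Summing over an eigenbasis and using (3), we get

$$\|\Sigma^{1/2}(R-I)\|_2^2\le16G(R)/\delta\le32x/\delta.$$

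For $i\notin J$, Lemma 1 gives $|v_i-\sigma_i^2|\le\kappa$, so that $0\le\sqrt{v_i'}-\sigma_i\le\sqrt{2\kappa}$. For distinct $i,j\notin J$ we have $\Gamma_{ij}=\sqrt{v_i'v_j'}\,R_{ij}$, and therefore

$$|\Gamma_{ij}-\sigma_i\sigma_jR_{ij}|\le\sqrt{2\kappa}\,\Big(\sqrt{v_i'}+\sqrt{v_j'}\Big)|R_{ij}|.$$

These differences have Hilbert–Schmidt norm at most $2\sqrt{2\kappa}\sqrt{32x/\delta}=\varepsilon\sqrt x$. Extend $R$ by the identity on $J$. By (20) and the inequality $1/\delta\le L$, $(\pi,R)$ is an $(N,(1+\varepsilon)x)$-pair. From (17), (19) and Lemma 5,

$$t\le\Psi_L((1+\varepsilon)x)+\varepsilon\Lambda\sqrt x+C\Lambda_x\sqrt x.\tag{21}$$

Thus if $t_0$ is the right side of (18) or of (21), then $P\{S_N>t_0\}\le e^{-x}$ for every $N$.

To bound $\Phi_L$, take any $\pi\in\mathcal P_L$ and put $d_i=D(\pi_i\|\mu_i)$. By Lemma 1, $v_i-\sigma_i^2$ is the sum of a number in $[0,2d_i-m_i^2]$ and a number of modulus at most $6\sqrt{d_i}$. Hence

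$$F(\pi)\le\|A\|\,|m|^2+\|A\|\,(2H(\pi)-|m|^2)+6\Lambda\sqrt{H(\pi)},$$

which is the last assertion of (b). With (3), it also shows that $\Psi_L$ is finite.

For the lower bound let $t<\Psi_L((1-\varepsilon)x)$. For large $N$, Lemma 5 supplies an $(N,(1-\varepsilon)x)$-pair of value greater than $t$. It is also an $(N,x)$-pair, and we apply Lemma 4 with $\eta=\varepsilon^2/8$. If the constant $C$ of the theorem is large enough and $x\ge C$, the expectation in that lemma is at most $\varepsilon u/4$. By Markov's inequality, $\Omega=\{S_N\ge t-u\}$ satisfies $\nu(\Omega)\ge1-\varepsilon/4$. Passing to the partition into $\Omega$ and its complement gives

$$D(\nu\|\mu)\ge\nu(\Omega)\log\frac1{\mu(\Omega)}-\log2.$$

So, provided also that $C\ge2/\varepsilon$,

$$\log\frac1{\mu(\Omega)}\le\frac{(1-\varepsilon)x}{(1-\varepsilon/4)^2}+1\le(1-\varepsilon/2)x+1\le x.$$

It remains to let $N\to\infty$. Since $S_N\to S$ in distribution,

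$$P\{S>t_0\}\le\liminf_NP\{S_N>t_0\}\le e^{-x},$$

$$P\{S\ge t-u\}\ge\limsup_NP\{S_N\ge t-u\}\ge e^{-x}.$$

Letting $t\uparrow\Psi_L((1-\varepsilon)x)$ completes the proof of the theorem.

PROOF OF THE ASSERTIONS CONCERNING (7). In that example $\|A\|\le1+o(1)$, $\Lambda^2$ is of order $n/\ell=x/\beta$, and $\Lambda_x^2=O(x/\ell)$. Thus $u=O(\varepsilon x)+o(x)$ for fixed $\varepsilon$. As the diagonal vanishes, $F(\pi)\le(2+o(1))K^2H(\pi)$.

Let $0<K'<K$. By minimality of $K$ there is an $h$ with $\log Ee^{hX_0}>K'^2h^2/2$. The corresponding exponential tilt has mean $m$ and relative entropy $d$ satisfying $m^2>2K'^2d>0$. This persists after conditioning on a large interval, and the conditioned law has proxy $LK^2$ for large $L$. Use it at $\lfloor y/d\rfloor$ consecutive indices. Since $\ell=o(x)$ and $x=o(n)$, this gives $H(\pi)\le y$ and $F(\pi)\ge2K'^2y-o(x)$, uniformly for $y\le2x$.

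If $s_k>L$ in (7), then $\lambda_k(s_k-1)\le(2+\delta_L+o(1))K^2g(s_k)$, where $\delta_L\to0$ as $L\to\infty$. Replacing all such $s_k$ by 1 and transferring their cost to $y$ therefore loses at most $O(\delta_Lx)+o(x)$. It follows that

$$\lim_{L\to\infty}\limsup_{n\to\infty}\ \sup_{y\le2x}\frac{|\Psi_L(y)-M(y)|}x=0.$$

Finally, $M$ is concave and nondecreasing, with $M(0)=0$ and $M(x)=O(x)$. Hence $M((1\pm\varepsilon)x)=M(x)+O(\varepsilon x)$, and the stated tail bounds follow from (4) on letting $\varepsilon\to0$ slowly.

With $y=0$, the same splitting at $L$ and (3) bound the objective in (7) by $(2+\delta_L+o(1))\sigma^2x+O(x\sqrt{L/\beta})$. If $K>\sigma$, this is below $2K^2x$ by a fixed multiple of $x$ once $L$ and then $\beta$ are large. With $s_k\equiv1$ the objective is at most $2K^2x$. But $s_k=1+\theta\lambda_k$, for a small fixed $\theta>0$, gives $2K^2x+(\theta-O(\theta^2))\sigma^4\Lambda^2$, which is larger by a fixed multiple of $x$.
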